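# Public Wi-Fi Advertising with Unknown Visiting Frequencies: The Optimal Regret of Selling Reach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Advertisers at a public Wi-Fi hotspot want to reach distinct people, whereas the hotspot's inventory consists of visits. We study a venue owner (VO) that allocates visits online to $M$ advertisers (ADs) with given budgets and given bids in $[0,1]$. An AD pays at most once for each mobile user (MU). The MUs visit according to independent Poisson processes with arbitrary unknown rates, and the expected number of visits is at most $T$. For all $M\ge2$ and all sufficiently large $T$, we prove that the minimax regret against the best allocation in hindsight is $\Theta(T/\ln(2+T/M))$. For a known population, the regret is $O(\sqrt{MT})$. Hence the VO can learn to sell reach within a single campaign, but only at a logarithmic rate. The lower bound already holds for two ADs without targeting, and comes from the difficulty of predicting how many people have not yet visited. Our optimal policy uses time exponential in $M$, and a polynomial-time version is within a doubly logarithmic factor. We also show that a visit log covering a fixed fraction of the campaign length reduces the regret by a power of $T/M$.**

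***Index Terms*—Wi-Fi advertising, frequency capping, online allocation, minimax regret, unseen species.**

## I. Introduction

### A. Motivations

In advertising sponsored Wi-Fi, a mobile user (MU) watches an advertisement before each free session. Yu *et al.* in [1] modeled the resulting market. Their MUs return a Poisson number of times, and their advertisers (ADs) benefit only from the first exposure of each MU. The venue owner (VO) therefore holds visits but sells *reach*. In [1], all MUs share one known visiting frequency and the ADs have no budgets. Allocation according to bids and budgets was left for future work.

A real venue mixes regular customers with passers-by in unknown proportions. Once ADs have budgets, these proportions affect the decision. Suppose that a new MU arrives and that the highest bidder has a limited budget. If the audience will be small, the VO should show this bidder's ad now, since the MU may never return. If the audience will be large, repeat visits will exhaust that budget anyway, and the VO should show a cheaper ad.

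One might expect the VO to resolve this uncertainty quickly. Without a limit on repeated exposures, $T$ independent arrivals from an unknown distribution can be allocated with regret $O(\sqrt T)$, for a fixed number of ADs with budgets proportional to $T$ [2]. However, selling reach adds a constraint of capacity one for every AD–MU pair, so that result does not apply. We ask whether the VO can still approach the hindsight optimum, and how fast.

### B. Contributions

We answer both questions for independent Poisson visits and bids in $[0,1]$. A bid may depend on the MU, but it does not change between visits. Let $M$ be the number of ADs, and let $T$ bound the expected number of visits.

- *Optimal Regret:* For $M\ge2$ and large $T$, the minimax regret is $\Theta(T/\ln(2+T/M))$, with absolute constants. We assume nothing further about the number of MUs, their rates, or the budgets. In markets whose expected optimum is proportional to $T$, the VO earns a $1-O(1/\ln(2+T/M))$ fraction of it.

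- *A Barrier Caused by Repeat Visits:* No policy has regret $O(T^{1-\alpha})$ for any $\alpha>0$. This holds even with stationary traffic and two ADs that do not distinguish among MUs.

- *Cautious Display Rule:* Waiting for an accurate forecast gives a polynomial-time policy whose bound has an extra factor $\ln\ln(T/M)$. We remove this factor by a rule that serves early visits with ads that most plausible plans would show to the same MU eventually. This rule uses time exponential in $M$.

- *Value of Data:* A log of past visits whose length is a small multiple of $1/\ln(2+T/M)$ campaigns does not change the order of the regret. A log of length $H\le1/2$ reduces the regret to $O(T(M/T)^{H/40})$.

### C. Related Work

Mehta *et al.* in [3] introduced online allocation with bids and budgets. Devanur and Hayes in [4], Devanur *et al.* in [5], and Balseiro *et al.* in [2] gave near-optimal policies for unknown stochastic traffic. Their guarantees require every capacity to be large compared with a single request.

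The closest works are those on frequency capping. Goel and Mehta in [6] and Buchbinder *et al.* in [7] obtained the competitive ratio $1-1/e$ for adversarial visits and large budgets, and [7] obtained $3/4$ in special cases. Feldman *et al.* in [8] gave a constant ratio under caps when the arrival distribution is known. For an unknown i.i.d. distribution, the ratio $1-1/e$ follows from Kapralov *et al.* in [9]. Shamsi *et al.* in [10] replaced individual caps by aggregate ones, and Hojjat *et al.* in [11] planned reach from traffic forecasts. We know of no earlier sublinear regret bound for an arbitrary unknown population, and of no earlier lower bound of the order proved here.

Our statistical tools come from the unseen species problem of Good and Toulmin [12]. Valiant and Valiant in [13], Orlitsky *et al.* in [14], and Wu and Yang in [15] established that a sample can be extrapolated by a logarithmic factor and no further. Hao and Orlitsky in [16] extended this to general additive properties, and Polyanskiy and Wu in [17] analyzed such problems by complex analysis. Our forecaster follows this line and the simulation–extrapolation idea of [18]. Our lower bound uses Chebyshev moment matching as in [15]. These works estimate a fixed quantity from a given sample, whereas the VO must act irrevocably while sampling, and its actions change the quantity to be estimated. We also use exponential weights [19] and online gradient descent [20].

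## II. System Model

In this section, we describe the MUs, the ADs, and the VO's problem. We then state the main theorem and outline our policy.

### A. MUs' Visits

The campaign occupies the time interval $[0,1]$. We fix the Wi-Fi price and consider the finite set of MUs who use the sponsored access.

**Visiting Frequency $\lambda_u$:** MU $u$ visits according to a Poisson process of rate $\lambda_u$, independently of the other MUs. We assume that $\sum_u\lambda_u\le T$. Let $N_u(I)$ be the number of its visits in an interval $I$, and let $K_u(t)=N_u((t,1])$. At each visit, the VO shows either one AD's advertisement or a promotion of its own, which earns nothing.

### B. ADs' Bids and Budgets

**Bid $b_{ui}$ and Budget $B_i$:** AD $i$ pays $b_{ui}\in[0,1]$ the first time MU $u$ sees its ad, up to a total of $B_i\in(0,\infty]$. Let $Y_i(t)$ be the sum of $b_{ui}$ over the MUs that AD $i$ has reached by time $t$. The revenue is $\Pi(Y(1))$, where
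$$\Pi(y)=\sum_{i=1}^M\min\{B_i,y_i\}.$$
The valuations in [1] correspond to bids that do not depend on $u$. We take bids and budgets as given and do not model strategic bidding.

### C. VO's Display Problem

The VO knows $T$, $M$, and the budgets. It learns an MU's bids at the first visit and recognizes the MU afterwards. MUs are labeled in order of first appearance. The VO knows neither the number of MUs nor their rates.

A *policy* chooses each display from the history, possibly at random. Let $\mathcal F_t$ be the history up to time $t$. Let $\mathrm{OPT}$ be the largest revenue attainable when all visits are known in advance.

**Problem 1.** *Determine the minimax regret*
$$\mathrm{Reg}(T,M)=\inf_{\text{policy}}\ \sup_{\text{market}}\ \mathbb E\big[\mathrm{OPT}-\Pi(Y(1))\big],$$
*where a market consists of budgets, MUs, bids, and rates with $\sum_u\lambda_u\le T$.*

**Theorem 1** (Optimal regret). *There are absolute constants $c,C,T_0>0$ such that, for all $M\ge2$ and $T\ge T_0$,*
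$$\frac{c\,T}{\ln(2+T/M)}\le\mathrm{Reg}(T,M)\le\frac{C\,T}{\ln(2+T/M)}.$$

All proofs are in the appendix. The letters $c$ and $C$ denote absolute constants that may change from line to line.

### D. Two-Stage Policy

For the upper bounds, we set
$$L=\Big\lfloor\tfrac1{10}\ln\tfrac TM\Big\rfloor,\qquad R=\lceil4\ln L\rceil,\qquad\tau=R/L.$$
We assume that $L$ exceeds a large absolute constant, since otherwise the trivial regret bound $T$ suffices. In particular, $\tau\le1/3$.

We also replace each budget by $\min\{B_i,2T\}$. If $N$ is the total number of visits, this lowers $\mathbb E\,\mathrm{OPT}$ by at most $\mathbb E(N-2T)^+\le\mathrm{Var}(N)/(4T)\le1$.

**Weights and Plans:** We have
$$\Pi(y)=\min_{w\in[0,1]^M}\{(\mathbf 1-w)\cdot B+w\cdot y\}.\tag{1}$$
The *list* $A_u(t)$ consists of the ADs that $u$ has not seen by time $t$, together with infinitely many copies of the promotion. Under weights $w$, AD $e$ has *value* $v_{ue}(w)=w_eb_{ue}$, and promotions have value zero. *Plan $w$* shows the items of a list in decreasing order of value, with ties broken by index and promotions last.

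For a list $A$, let $y_u(A,k,w)\in\mathbb R^M$ be the vector of bids that plan $w$ collects in $k$ visits. Then
$$h_u(A,k,w)=w\cdot y_u(A,k,w)$$
is the sum of the $k$ largest values, so it is convex in $w$. We define
$$y_t(w)=\sum_u\mathbb E\big[y_u(A_u(t),K_u(t),w)\mid\mathcal F_t\big],$$
$$D_t(w)=(\mathbf 1-w)\cdot B+w\cdot\big(Y(t)+y_t(w)\big).$$
Note that $\|y_t(w)\|_1\le T$. By (1), $\mathbb E\,\mathrm{OPT}\le D_0(w)$ for every $w$.

In Stage I, which is the interval $(0,\tau]$, the VO learns while keeping the minimum of $D_t$ nearly intact. We divide this stage into *epochs* $((r-1)/L,r/L]$, $r=1,\dots,R$, and write $N_r$ for the number of visits in epoch $r$. In Stage II, the VO commits to a mixture of plans whose revenue nearly attains the minimum of $D_\tau$. After introducing the forecaster, we analyze the stages in reverse order.

**Table I: Key Notations**

| Symbol | Meaning |
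|---|---|
| $T$, $M$ | Bound on expected visits, number of ADs |
| $K_u(t)$, $A_u(t)$ | MU $u$'s remaining visits and remaining list |
| $Y(t)$ | Bids collected by time $t$ |
| $y_t(w)$ | Expected further bids under plan $w$ |
| $D_t(w)$ | Upper bound on the expected final revenue, given $\mathcal F_t$ |
| $G_Q$ | The grid $\{0,1/Q,\dots,1\}^M$ |
| $1/L$, $R$, $\tau$ | Epoch length, number of epochs, end of Stage I |

## III. Forecasting from a Short Window

Both stages must predict functions of an MU's future visit count from a much shorter observation. Below, $f$ maps $\{0,1,2,\dots\}$ to $\mathbb R$ or $\mathbb R^M$ and satisfies $f(0)=0$. We assume that $\mathrm{Lip}(f)=\sup_k\|f(k+1)-f(k)\|_1$ is finite.

**Proposition 1** (Extrapolation). *For each $t\in[1/L,1/2]$, there is an explicit linear map $f\mapsto\mathcal E_tf$ with $\mathcal E_tf(0)=0$ and the following properties.*

*(i) For an absolute constant $C_0$ and every $\lambda>0$,*
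$$\big\|\mathbb E\,\mathcal E_tf(\mathrm{Poi}(t\lambda))-\mathbb Ef(\mathrm{Poi}(\lambda))\big\|_1\le C_0e^{-tL/4}\min\Big\{\sup_k\|f(k)\|_1,\ \lambda\,\mathrm{Lip}(f)\Big\}.$$

*(ii) Let $X_u$ be independent Poisson variables with total mean at most $T$. Let $Q\le e^L$, and fix functions $f_{u,w}$, $w\in G_Q$, with $\mathrm{Lip}(f_{u,w})\le2$. With probability at least $1-e^{-L}$, the sum $\sum_u\mathcal E_tf_{u,w}(X_u)$ is within $\ell_1$ distance $Te^{-L}$ of its mean for all $w\in G_Q$.*

Since $\mathcal E_tf(0)=0$, the VO can compute these sums without knowing the MUs it has not met. Each additional epoch of observation reduces the bias bound by a constant factor, and $R$ epochs give accuracy $O(T/L)$.

## IV. Stage II: Committed Display

In this section, we first forecast the market that remains at time $\tau$, and then turn the forecast into displays.

### A. Forecast of the Remaining Market

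We cannot apply Proposition 1 directly to $y_\tau(w)$, because the lists $A_u(\tau)$ depend on the counts that would serve as data. Instead, we estimate the effect of each epoch from the visits *after* that epoch. Define
$$\Delta_{u,0,w}(k)=y_u(A_u(0),k,w),$$
$$\Delta_{u,r,w}(k)=y_u\big(A_u(\tfrac rL),k,w\big)-y_u\big(A_u(\tfrac{r-1}L),k,w\big),\qquad1\le r\le R.$$
With $t_r=\frac{R-r}{L(1-\tau)}$, the forecast is
$$\hat y(w)=\sum_{r=0}^{R-1}\sum_u\mathcal E_{t_r}\Delta_{u,r,w}\big(N_u((\tfrac rL,\tau])\big).\tag{2}$$

**Proposition 2** (Forecast accuracy). *Under any Stage I policy, with probability at least $1-L^{-4}$, we have $\|Y(\tau)\|_1\le T$ and $\|\hat y(w)-y_\tau(w)\|_1\le CT/L$ for all $w\in G_L$.*

The most recent epochs are estimated poorly. However, each contains only $O(T/L)$ visits, and the errors decay geometrically with the age of the epoch.

### B. Choice of Plans

Given a time $t$, an integer $Q\ge1$, and a forecast $\hat y$ of $y_t$, the *committed display* works as follows.

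1. Set $x^1=0$, $J=M^2Q^2$, and $\eta=1/(5MQT)$.
2. For $j=1,\dots,J$, round $x^j$ up to $w^j\in G_Q$. Let $x^{j+1}$ be the Euclidean projection of $x^j-\eta\,(Y(t)+\hat y(w^j)-B)$ onto $[0,1]^M$.
3. At each MU's first visit after $t$, draw one of $w^1,\dots,w^J$ uniformly and independently. Follow that plan for this MU until the campaign ends.

**Proposition 3** (Committed display). *Suppose that $\|Y(t)\|_1\le T$ and that $\|\hat y(w)-y_t(w)\|_1\le\xi\le T$ for all $w\in G_Q$. Then*
$$\mathbb E[\Pi(Y(1))\mid\mathcal F_t]\ge\min_{w\in G_Q}D_t(w)-\xi-\frac{7T}Q-\sqrt{MT}.$$

Stage II uses $t=\tau$, $Q=L$, and the forecast (2).

## V. Stage I: Cautious Display

Stage I can contain on the order of $T\ln L/L$ visits, so the VO cannot afford to waste them. An approximately optimal plan is also not an obvious remedy. For a frequent visitor, such a plan may contain just one wrong ad among many, yet that ad may be the first one shown. We therefore need a rule that controls the loss at each visit.

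### A. Decision at One Visit

Let $\theta_u(A,k,w)$ be the $k$-th largest value in the list $A$. Suppose that MU $u$ has $k$ visits left, including the current one. The *loss* from showing $e\in A$ is
$$\ell_u(A,e,k,w)=h_u(A,k,w)-v_{ue}(w)-h_u(A\setminus\{e\},k-1,w)=\big(\theta_u(A,k,w)-v_{ue}(w)\big)^+.\tag{3}$$
The second equality follows by considering whether $e$ is among the top $k$ items. The loss lies in $[0,1]$, is non-increasing in $k$, and vanishes for $k>M$.

**Cautious Rule:** Given a distribution $\rho$ over weights and a tolerance $\sigma>0$, find the smallest $\kappa\ge1$ for which some $e\in A$ satisfies
$$\mathbb E_{w\sim\rho}\,\ell_u(A,e,\kappa,w)\le\sigma,\tag{4}$$
and show such an item $e$.

Let $\bar w$ be the mean of $\rho$, and define
$$\Gamma_u(k)=\mathbb E_{w\sim\rho}\,h_u(A,k,w)-h_u(A,k,\bar w)\ge0.$$

**Proposition 4** (Loss at one visit). *Under the cautious rule, for every $k\ge1$ and every $w\in[0,1]^M$,*
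$$\ell_u(A,e,k,w)\le\ell_u(A,e,\kappa,w)+\frac{\Gamma_u(k)}{k\sigma}.$$

The first term does not involve the unknown $k$. The VO observes it for every $w$, and can control it by exponential weights. The second term, summed over the population, is governed by the gap in Jensen's inequality for $D_t$. That gap is small whenever $\rho$ is supported on near-minimizers of $D_t$.

### B. Choice of the Distribution

Let
$$\varepsilon_r=(C_0+1)e^{-(r-1)/4}+3\tau,\qquad\sigma_r=\sqrt{\varepsilon_r},$$
and let $W_1=G_L$. At the start of epoch $r\ge2$, the VO estimates $D_0$ by
$$\hat D_r(w)=(\mathbf 1-w)\cdot B+\sum_u\mathcal E_{(r-1)/L}\big[h_u(A_u(0),\cdot,w)\big]\big(N_u((0,\tfrac{r-1}L])\big).$$
It retains the weights
$$W_r=\Big\{w\in G_L:\ \hat D_r(w)\le\min_{G_L}\hat D_r+2\varepsilon_rT\Big\}.$$

During epoch $r$, each $w\in W_r$ has a score $s(w)$, which starts at zero. At each visit, the VO applies the cautious rule with $\sigma=\sigma_r$ and $\rho(w)\propto e^{s(w)}$ on $W_r$. It then adds $\ell_u(A,e,\kappa,w)$ to each score $s(w)$.

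**Proposition 5** (Loss in Stage I). *Under this policy,*
$$\mathbb E\,\mathrm{OPT}\le\mathbb E\min_{w\in G_L}D_\tau(w)+\frac{CT}L.$$

Propositions 2, 3, and 5 together give the upper bound in Theorem 1.

## VI. Regret Lower Bound

In this section, we show that no policy does better, even with some historical data. A *log of length $H$* is a record of the same MUs' visits, identities, and bids during $[-H,0]$, when no campaign ads were shown.

**Proposition 6** (Lower bound). *There are absolute constants $c,T_0>0$ with the following property. Let $M\ge2$ and $T\ge T_0$. Every policy has regret at least $cT/\ln(2+T/M)$ on some market, even if it receives a log of length $c/\ln(2+T/M)$. For $M=2$, the two ADs can be taken to bid $1$ and $1/2$ for every MU.*

The proof constructs the small and the large audience described in Section I-A. Frequent visitors are added to both so that the two audiences are nearly indistinguishable for a time of order $1/\ln(2+T/M)$. During this time, a constant fraction of the visits come from MUs who never return, and the two audiences require opposite decisions for them.

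## VII. Impact of Computation and Data

Only the cautious stage enumerates the grid. Omitting it gives an efficient policy.

**Proposition 7** (Polynomial time). *For $T/M\ge16$, there is a policy with regret $O\big(T\ln\ln(T/M)/\ln(T/M)\big)$ whose number of arithmetic operations is polynomial in $T$, $M$, and the number of visits.*

With prior information, the VO can commit at time zero.

**Proposition 8** (Prior information). *Let $T\ge1$.*

*(i) If the VO knows all MUs' rates and bids, it can achieve regret $O(\sqrt{MT})$.*

*(ii) With a log of length $H\in(0,1/2]$, it can achieve regret $O(T(M/T)^{H/40})$.*

Thus the logarithmic rate in Theorem 1 is caused by not knowing the population. The randomness of the visits alone costs much less.

The upper bound in Theorem 1 also covers ADs that pay for up to $F$ exposures of each MU at non-increasing bids, where $F$ is fixed. Each list then holds $F$ items per AD, and the bids actually collected are at least those recorded for the items shown. The proofs are unchanged, except that $\kappa\le FM+1$ and the term $\sqrt{MT}$ in Proposition 3 becomes $\sqrt{FMT}$.

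## VIII. Conclusion

We determined the minimax regret of selling reach to budgeted ADs when MUs have unknown Poisson visiting rates. The regret per visit vanishes as $T/M$ grows, and its exact order is $1/\ln(2+T/M)$. Our constants are large and have not been optimized, so the policies would need tuning before practical use.

We do not know whether the optimal order is attainable in polynomial time for all $M$. It also remains open to treat arbitrary visit counts arriving in random order, and ADs that bid strategically.

## References

[1] H. Yu, M. H. Cheung, L. Gao, and J. Huang, "Public Wi-Fi monetization via advertising," *IEEE/ACM Trans. Netw.*, 2017, arXiv:1609.01951.

[2] S. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," *Oper. Res.*, 2023.

[3] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani, "AdWords and generalized online matching," *J. ACM*, 2007.

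[4] N. Devanur and T. Hayes, "The AdWords problem: Online keyword matching with budgeted bidders under random permutations," in *Proc. ACM EC*, 2009.

[5] N. Devanur, K. Jain, B. Sivan, and C. Wilkens, "Near optimal online algorithms and fast approximation algorithms for resource allocation problems," *J. ACM*, 2019.

[6] G. Goel and A. Mehta, "Adwords auctions with decreasing valuation bids," in *Proc. WINE*, 2007.

[7] N. Buchbinder, M. Feldman, A. Ghosh, and J. Naor, "Frequency capping in online advertising," *J. Scheduling*, vol. 17, pp. 385–398, 2014.

[8] J. Feldman, A. Mehta, V. Mirrokni, and S. Muthukrishnan, "Online stochastic matching: Beating $1-1/e$," in *Proc. IEEE FOCS*, 2009, arXiv:0905.4100, Appendix D.

[9] M. Kapralov, I. Post, and J. Vondrák, "Online submodular welfare maximization: Greedy is optimal," in *Proc. SODA*, 2013.

[10] D. Shamsi, M. Holtan, R. Luenberger, and Y. Ye, "Online allocation rules in display advertising," arXiv:1407.5710, 2014.

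[11] A. Hojjat, J. Turner, S. Cetintas, and J. Yang, "A unified framework for the scheduling of guaranteed targeted display advertising under reach and frequency requirements," *Oper. Res.*, 2017.

[12] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, 1956.

[13] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. ACM STOC*, 2011.

[14] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *PNAS*, 2016.

[15] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[16] Y. Hao and A. Orlitsky, "Data amplification: Instance-optimal property estimation," arXiv:1903.01432, 2019.

[17] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

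[18] J. R. Cook and L. A. Stefanski, "Simulation-extrapolation estimation in parametric measurement error models," *J. Amer. Statist. Assoc.*, 1994.

[19] Y. Freund and R. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

[20] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

## Appendix

### A. Proof of Proposition 1

For complex $m$ with $\operatorname{Re}m>1/2$, the function $q(z)=m-(m-1)z$ has no zero in the closed unit disk. Write
$$\phi_m(z)=\exp\Big(\frac{\lambda(z-1)}{q(z)}\Big)=\sum_{k\ge0}p_k(m)z^k.$$
Each $p_k$ is analytic in $m$, and $p_k(1)=\mathbb P(\mathrm{Poi}(\lambda)=k)$. For real $m\ge1$, $\phi_m$ is the generating function of a sum of $\mathrm{Poi}(\lambda/m)$ independent geometric variables on $\{1,2,\dots\}$ with mean $m$. This sum can be simulated from $\mathrm{Poi}(t\lambda)$ when $m\ge1/t$. We extrapolate from such values of $m$ to $m=1$.

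*1) A bound uniform in $\lambda$:* We claim that, for $\operatorname{Re}m\ge3/4$,
$$\sum_k(1+k/\lambda)\,|p_k(m)|\le C|m|^8.\tag{5}$$
On $|z|=1$, we have
$$\frac1{4|m|}\le|m|-|m-1|\le|q|\le2|m|,\qquad\operatorname{Re}\big[(z-1)\bar q\big]=-\big(\operatorname{Re}m-\tfrac12\big)|z-1|^2.$$
Hence $|\phi_m(z)|\le\exp\big(-\lambda|z-1|^2/(16|m|^2)\big)$.

Moreover, $\phi_m'=\lambda\phi_m/q^2$ and $z-q^2=(z-1)\big(1+(m-1)(1+q)\big)$. Therefore
$$|z\phi_m'-\lambda\phi_m|\le C\lambda|m|^4|z-1|\,|\phi_m|.$$
Parseval's identity and Gaussian integration give
$$\sum_k|p_k|^2\le\frac{C|m|}{\sqrt{1+\lambda}},\qquad\sum_k(k-\lambda)^2|p_k|^2\le C|m|^{11}\sqrt\lambda.$$
As in Carlson's inequality, we apply Cauchy–Schwarz with the weights $1+\lambda+(k-\lambda)^2$. Their reciprocals sum to at most $C/\sqrt{1+\lambda}$, so $\sum_k|p_k|\le C|m|^6$.

The absolute values of the Taylor coefficients of $1/q$ sum to $1/(|m|-|m-1|)\le4|m|$. Thus $\phi_m'=\lambda\phi_m/q^2$ gives $\sum_kk|p_k|\le C\lambda|m|^8$. This proves (5).

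*2) Extrapolation weights:* For $j=1,\dots,L$, let $m_j=(1+j/L)/t\in[2,2/t]$. Define
$$\beta(m)=\prod_{j=1}^L\frac{m_j-m}{m_j+m-3/2},\qquad c_j=\frac{\beta(1)}{m_j^9(1-m_j)\beta'(m_j)}.$$
We have $|\beta|=1$ on the line $\operatorname{Re}m=3/4$, and
$$0<\beta(1)\le\prod_j\Big(1-\frac1{2m_j}\Big)\le e^{-tL/4}.$$
Consider the function
$$\frac{\beta(1)\,p_k(m)}{m^9(m-1)\beta(m)}$$
on $\operatorname{Re}m\ge3/4$. By (5), it is $O(|m|^{-2})$ at infinity. Its residues are $p_k(1)$ at $1$ and $-c_jp_k(m_j)$ at $m_j$. The residue theorem and (5) give
$$\sum_k\Big(1+\frac k\lambda\Big)\Big|p_k(1)-\sum_jc_jp_k(m_j)\Big|\le C\beta(1)\int_{\operatorname{Re}m=3/4}\frac{|dm|}{|m||m-1|}\le C_0e^{-tL/4}.\tag{6}$$
Next,
$$\frac1{|\beta'(m_j)|}=\big(2m_j-\tfrac32\big)\prod_{i\ne j}\frac{m_i+m_j-3/2}{|m_i-m_j|}\le\frac{2m_j(4L)^{L-1}}{(j-1)!\,(L-j)!}.$$
Summing over $j$, we obtain $\sum_j|c_j|\le4(8L)^{L-1}/(L-1)!\le22^L$.

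*3) Proof of Item (i):* Let $\zeta_{j,1},\zeta_{j,2},\dots$ be independent. Each is geometric with mean $m_j$ with probability $1/(tm_j)$, and is zero otherwise. Define
$$\mathcal E_tf(n)=\sum_{j=1}^Lc_j\,\mathbb Ef(\zeta_{j,1}+\dots+\zeta_{j,n}).\tag{7}$$
Then $\mathcal E_tf(0)=0$. By Poisson thinning,
$$\mathbb E\,\mathcal E_tf(\mathrm{Poi}(t\lambda))=\sum_kf(k)\sum_jc_jp_k(m_j).$$
Item (i) follows from (6) and $\|f(k)\|_1\le k\,\mathrm{Lip}(f)$.

*4) Proof of Item (ii):* Since $\mathbb E\zeta_{j,1}=1/t\le L$, we have $\mathrm{Lip}(\mathcal E_tf_{u,w})\le a$, where $a=2L\cdot22^L$.

Let $g$ be real and $a$-Lipschitz, and let $X,X'$ be independent $\mathrm{Poi}(\mu)$ variables. For $0\le\gamma a\le1$, Jensen's inequality and symmetry give
$$\mathbb Ee^{\gamma(g(X)-\mathbb Eg(X))}\le\mathbb E\cosh\big(\gamma a(X-X')\big)=e^{2\mu(\cosh(\gamma a)-1)}\le e^{2\mu\gamma^2a^2}.$$
Fix $w$ and a sign vector $\chi$. Apply this bound to $g=\chi\cdot\mathcal E_tf_{u,w}$ for each $u$, with $\gamma=e^{-L}/(4a^2)$. The probability that the sum exceeds its mean by $Te^{-L}$ is at most
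$$\exp\Big(-\frac{T}{32L^2(22e)^{2L}}\Big)\le\exp(-Me^L),$$
because $T\ge Me^{10L}$ and $(22e)^2<e^{8.2}$. There are at most $e^{2LM}$ pairs $(w,\chi)$, so a union bound completes the proof. ∎

### B. Proof of Proposition 2

Fix $r<R$ and condition on $\mathcal F_{r/L}$. The functions $\Delta_{u,r,w}$ are then fixed, vanish at zero, and are 2-Lipschitz. The counts $N_u((r/L,\tau])$ are independent Poisson variables with means $t_r\lambda_u(1-\tau)$, and $t_r\in[1/L,1/2]$. Hence Proposition 1 applies with $\lambda=\lambda_u(1-\tau)$, which is the mean of $K_u(\tau)$.

The Poisson tail bound gives $\mathbb P(N_r>2T/L)\le e^{-T/(3L)}\le e^{-L}$ for every epoch. Therefore, with probability at least $1-2Re^{-L}\ge1-L^{-4}$, all $N_r\le2T/L$ and the conclusion of Proposition 1(ii) holds for every $r<R$. On this event, $\|Y(\tau)\|_1\le2\tau T\le T$.

Deleting one item from an ordered list changes its first $k$ items by at most one deletion and one insertion. Hence, for $r\ge1$,
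$$\sum_u\sup_k\|\Delta_{u,r,w}(k)\|_1\le2N_r\le4T/L.$$
Also, $\Delta_{u,0,w}$ is 1-Lipschitz, and $\sum_{r=0}^R\Delta_{u,r,w}=y_u(A_u(\tau),\cdot,w)$. We add the bias for $r=0$, the biases for $0<r<R$, the omitted term $r=R$, and the fluctuations:
$$\|\hat y(w)-y_\tau(w)\|_1\le C_0e^{-R/4}T+\frac{4T}L\sum_{r=1}^{R-1}C_0e^{-(R-r)/4}+\frac{4T}L+RTe^{-L}\le\frac{CT}L.\qquad∎$$

### C. Proof of Proposition 3

Let $g^j=Y(t)+y_t(w^j)-B$, and define $\hat g^j$ in the same way with $\hat y$. Then $D_t(w^j)=\mathbf 1\cdot B+w^j\cdot g^j$ and $\|\hat g^j\|_2\le5T\sqrt M$.

For any $z\in[0,1]^M$, the projection step gives
$$\|x^{j+1}-z\|_2^2\le\|x^j-z\|_2^2-2\eta\,(x^j-z)\cdot\hat g^j+25\eta^2MT^2.$$
Summing over $j$ yields
$$\frac1J\sum_j(x^j-z)\cdot\hat g^j\le\frac M{2\eta J}+\frac{25\eta MT^2}2=\frac{5T}Q.$$
Replacing $\hat g^j$ by $g^j$ adds at most $\xi$. Since we round up, $(w^j-x^j)\cdot g^j\le2T/Q$.

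Let $\bar y=\frac1J\sum_jy_t(w^j)$, and choose $z$ to attain the minimum in (1) at $Y(t)+\bar y$. Then
$$\Pi(Y(t)+\bar y)=\mathbf 1\cdot B+\frac1J\sum_jz\cdot g^j\ge\frac1J\sum_jD_t(w^j)-\xi-\frac{7T}Q.$$

Given $\mathcal F_t$, the increment $Y_i(1)-Y_i(t)$ is a sum over MUs of independent variables in $[0,1]$, with total mean $\bar y_i$. Its variance is at most $\bar y_i$. Thus
$$\mathbb E\big[\|Y(1)-Y(t)-\bar y\|_1\mid\mathcal F_t\big]\le\sum_i\sqrt{\bar y_i}\le\sqrt{MT}.$$
The result follows because $\Pi$ is 1-Lipschitz in $\ell_1$. ∎

### D. Proof of Proposition 4

If $k\ge\kappa$, the claim holds because the loss is non-increasing in $k$.

Suppose that $k<\kappa$. Let $P$ be the set of the first $k$ items of plan $\bar w$. For any weights $w'$, write $\theta=\theta_u(A,k,w')$. Then
$$h_u(A,k,w')=k\theta+\sum_{e'\in A}(v_{ue'}(w')-\theta)^+\ge\sum_{e'\in P}\max\{v_{ue'}(w'),\theta\}=\sum_{e'\in P}\big(v_{ue'}(w')+\ell_u(A,e',k,w')\big).$$
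Values are linear in $w'$, so averaging over $w'\sim\rho$ gives
$$\Gamma_u(k)\ge\sum_{e'\in P}\mathbb E_{w'\sim\rho}\,\ell_u(A,e',k,w').$$
By the minimality of $\kappa$, each term on the right exceeds $\sigma$. Hence $\Gamma_u(k)/(k\sigma)>1\ge\ell_u(A,e,k,w)$. ∎

### E. Proof of Proposition 5

*1) Decomposition of the loss:* Define the realized version of $D_t$ by
$$\tilde D_t(w)=(\mathbf 1-w)\cdot B+w\cdot Y(t)+\sum_uh_u(A_u(t),K_u(t),w).$$
By (1), $\mathrm{OPT}\le\tilde D_0(w)$ for all $w$ simultaneously. The process $\tilde D_t(w)$ is constant between visits. At a visit of $u$ at time $t$, it drops by the loss (3) with $k=K_u(t)+1$.

Let $w^\circ$ minimize $D_\tau$ over $G_L$. It is $\mathcal F_\tau$-measurable, so $\mathbb E\tilde D_\tau(w^\circ)=\mathbb ED_\tau(w^\circ)$. Proposition 4 now gives
$$\mathbb E\,\mathrm{OPT}-\mathbb ED_\tau(w^\circ)\le\mathbb E\sum\ell_u(A,e,\kappa,w^\circ)+\mathbb E\sum\frac{\Gamma_u(k)}{k\sigma_r},\tag{8}$$
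where both sums run over the visits of Stage I.

*2) The retained weights:* Let $a_r=(C_0+1)e^{-(r-1)/4}T$, so that $2a_r+3\tau T\le2\varepsilon_rT$. Let $\Omega$ be the event that all $N_r\le2T/L$ and that $|\hat D_r-D_0|\le a_r$ on $G_L$ for all $r\ge2$. Proposition 1 and the Poisson tail bound give $\mathbb P(\Omega^c)\le2Re^{-L}\le L^{-4}$.

Fix $t\le\tau$ and $k$. The total value already shown to $u$, plus $h_u(A_u(t),k,w)$, lies between $h_u(A_u(0),k,w)$ and $h_u(A_u(0),k,w)+N_u((0,t])$. Replacing $K_u(0)$ by $K_u(t)$ lowers the expectation of $h_u(A_u(0),\cdot,w)$ by an amount in $[0,\lambda_ut]$. Hence, on $\Omega$,
$$-\tau T\le D_t(w)-D_0(w)\le2\tau T\qquad\text{for all }w\text{ and all }t\le\tau.\tag{9}$$

For $r\ge2$, this has two consequences on $\Omega$. First, $D_0(w^\circ)\le\min_{G_L}D_0+3\tau T$, and therefore $w^\circ\in W_r$. Second, for $w\in W_r$ and $w'\in G_L$,
$$D_t(w)\le D_t(w')+2\varepsilon_rT+2a_r+3\tau T\le D_t(w')+4\varepsilon_rT.\tag{10}$$
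Trivially, $w^\circ\in W_1$ as well.

*3) The first sum in (8):* We have $e^x\le1+2x$ on $[0,1]$. By (4), each visit in epoch $r$ therefore multiplies $\sum_{w\in W_r}e^{s(w)}$ by at most $e^{2\sigma_r}$. At the end of the epoch, every score is at most $M\ln(L+1)+2\sigma_rN_r$. On $\Omega$, the first sum is thus at most
$$RM\ln(L+1)+\frac{4T}L\sum_r\sigma_r.$$
Outside $\Omega$, it is at most the total number of visits $N$, and $\mathbb E[N\mathbf 1_{\Omega^c}]\le2T/L^2$ by Cauchy–Schwarz.

*4) The second sum in (8):* At time $t$ in epoch $r$, let $\rho_t$ be the current distribution and $\bar w_t$ its mean. Let $\Gamma_{u,t}$ denote $\Gamma_u$ computed from $\rho_t$ and $A_u(t)$. The terms of $D_t$ that are linear in $w$ cancel in the Jensen gap, so
$$\Gamma(t):=\sum_u\mathbb E[\Gamma_{u,t}(K_u(t))\mid\mathcal F_t]=\mathbb E_{w\sim\rho_t}D_t(w)-D_t(\bar w_t).$$
We always have $\Gamma(t)\le T$, since $\Gamma_{u,t}(k)\le k$.

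On $\Omega$, rounding $\bar w_t$ up to $G_L$ raises $D_t$ by at most $2T/L\le\varepsilon_rT$. So (10) gives $\Gamma(t)\le5\varepsilon_rT$ for $r\ge2$. This also holds for $r=1$, because $\varepsilon_1\ge1$. Including $\Omega^c$, we obtain $\mathbb E\,\Gamma(t)\le6\varepsilon_rT$.

For $K\sim\mathrm{Poi}(\mu)$ and $f(0)=0$, we have $\mu\,\mathbb E[f(K+1)/(K+1)]=\mathbb Ef(K)$. MU $u$ visits at rate $\lambda_u$, and its later visits are independent of the past. Hence the expected contribution of epoch $r$ is
$$\frac1{\sigma_r}\int_{(r-1)/L}^{r/L}\sum_u\lambda_u\,\mathbb E\,\frac{\Gamma_{u,t}(K_u(t)+1)}{K_u(t)+1}\,dt=\frac1{\sigma_r}\int_{(r-1)/L}^{r/L}\frac{\mathbb E\,\Gamma(t)}{1-t}\,dt\le\frac{12\sigma_rT}L.$$

*5) Combination:* We have $RM\ln(L+1)\le T/L$ and
$$\sum_{r=1}^R\sigma_r\le\sqrt{C_0+1}\sum_{r\ge1}e^{-(r-1)/8}+R\sqrt{3R/L}\le C.$$
Therefore the right side of (8) is at most $CT/L$. ∎

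### F. Proof of Proposition 6

*1) Two audiences:* Let $n$ be large and $d=\lceil\ln n\rceil$. AD 1 bids $1$ for every MU and has budget $n$. AD 2 bids $1/2$ and has an unlimited budget.

Let $x_0,\dots,x_d$ be the extreme points of the degree-$d$ Chebyshev polynomial, mapped affinely to $[30,30+120d^2]$. Let $\alpha_j$ be the Lagrange coefficients for which
$$p(1)=\sum_j\alpha_jp(x_j)\qquad\text{whenever }\deg p\le d.\tag{11}$$
Then $\sum_j\alpha_j=1$. The $\alpha_j$ alternate in sign, so $\sum_j|\alpha_j|$ equals the absolute value at $1$ of the mapped Chebyshev polynomial. The point $1$ corresponds to an argument of modulus at most $1+1/(2d^2)\le\cosh(1/d)$. Hence $\sum_j|\alpha_j|\le\cosh1<2$. It follows that $\sum_j\alpha_j^+\le3/2$ and $\sum_j\alpha_j^-\le1/2$.

We draw the population from one of two equally likely scenarios. All the Poisson variables below are independent.

- **Scenario 0:** There are $\mathrm{Poi}(n)$ MUs of rate $1$, and $\mathrm{Poi}(4n\alpha_j^+/x_j)$ MUs of rate $x_j$ for each $j$.
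- **Scenario 1:** There are $\mathrm{Poi}(5n)$ MUs of rate $1$, and $\mathrm{Poi}(4n\alpha_j^-/x_j)$ MUs of rate $x_j$ for each $j$.

In both scenarios, the expected total rate is at most $7n$, and every rate is at most $150d^2$.

Let $n_k$ be the number of MUs with at least $k$ visits in $[0,1]$. In Scenario 0, $n_1$ is Poisson with mean at most $(1-1/e)n+n/5<0.84n$. In Scenario 1, $n_2$ is Poisson with mean at least $5(1-2/e)n>1.3n$. Hence, except with probability $e^{-cn}$,
$$n_1\le n\ \text{ in Scenario 0},\qquad n_2\ge n\ \text{ in Scenario 1}.\tag{12}$$

*2) Indistinguishability:* Let $\omega=1/(9000d)$, and consider the window $[-\omega/2,\omega/2]$. The numbers of MUs with exactly $k$ visits in the window, for $k\ge1$, are independent Poisson variables. Given these numbers, the visit times are independent and uniform in both scenarios.

The $k$-th means in the two scenarios differ by $4n\big(g_k(1)-\sum_j\alpha_jg_k(x_j)\big)$, where
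$$g_k(x)=\frac{e^{-\omega x}\omega^kx^{k-1}}{k!}=\sum_{i\ge0}\frac{(-1)^i\omega^{k+i}x^{k+i-1}}{k!\,i!}.$$
By (11), the terms with $k+i\le d+1$ cancel. The total variation distance between the two observations is at most the sum of the absolute differences of the means. Grouping terms by $\nu=k+i$, we bound it by
$$12n\sum_{\nu\ge d+2}\frac{(300\omega d^2)^\nu}{\nu!}\le12n\sum_{\nu\ge d+2}\Big(\frac e{30}\Big)^\nu\le12n\sum_{\nu\ge d+2}e^{-2\nu}\le\frac1n.\tag{13}$$

*3) Conflicting decisions:* Let $U$ be the set of MUs who visit exactly once in the window, with that visit at a positive time. Let $U_1\subseteq U$ consist of those who are shown AD 1 at that visit.

Condition on the scenario, the observation in the window, and the policy's randomness. By Poisson marking, each member of $U$ has rate $1$ with probability at least $e^{-\omega}/7$. Hence it makes no further visit during the campaign with probability at least $e^{-1-\omega}/7\ge1/20$.

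Suppose that (12) holds.

- In Scenario 0, showing AD 1 first and AD 2 second collects the largest possible amount from every MU. Each non-returning member of $U\setminus U_1$ therefore costs the policy at least $1/2$.
- In Scenario 1, showing AD 2 first and AD 1 second earns $n+n_1/2$. The policy earns at most $n$ from AD 1. Each non-returning member of $U_1$ therefore costs it $1/2$.

The realized regret is never negative, and $\mathbb E|U|^2=O(n^2)$. So the failure of (12) changes these bounds by $o(1)$ in expectation. With subscripts denoting scenarios, the average regret is at least
$$\frac1{80}\big(\mathbb E_0|U\setminus U_1|+\mathbb E_1|U_1|\big)-o(1).$$
By (13),
$$\mathbb P_0(|U_1|<n\omega/8)+\mathbb P_1(|U_1|\ge n\omega/8)\ge1-1/n.$$
Moreover, $|U|$ is Poisson with mean at least $n\omega e^{-\omega}/2$, so $|U|\ge n\omega/4$ with probability $1-o(1)$. Thus the average regret is at least $cn/d$ for all $n\ge n_0$, where $n_0$ is an absolute constant.

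*4) General $M$ and $T$:* Let
$$T_0=14n_0,\qquad S=\min\{\lfloor M/2\rfloor,\lfloor T/T_0\rfloor\},\qquad n=\frac T{14S}.$$
Then $n\ge n_0$ and $d\le C\ln(2+T/M)$. Take $S$ independent copies of the construction, each with its own scenario and its own pair of ADs. All other bids are zero.

Both the revenue and $\mathrm{OPT}$ add over the copies. For any one copy, the others act as independent randomness of the policy. The average regret is therefore at least $cSn/d$.

It remains to enforce the bound on the total rate $\Lambda$. Given the scenarios, $\Lambda$ has mean $\mu\le T/2$ and variance at most $75d^2T$. When $\Lambda>T$, we have $\Lambda\le4(\Lambda-\mu)^2/T$. The regret on a market is at most $\Lambda$, so markets with $\Lambda>T$ contribute at most $300d^2$ to the average. For large $n_0$, this is less than half of $cSn/d$.

Hence some market with $\Lambda\le T$ has regret at least $cT/(28d)$. The argument allows a log of length $\omega/2\ge c/\ln(2+T/M)$. ∎

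### G. Proof of Theorem 1

The lower bound is Proposition 6.

For the upper bound, run the cautious display until $\tau$, and then the committed display with $Q=L$ and the forecast (2). On the event of Proposition 2, Proposition 3 gives conditional expected revenue at least $\min_{G_L}D_\tau-CT/L$. Here we used $\sqrt{MT}\le Te^{-5L}$.

The complementary event has probability at most $L^{-4}$. Since $\min_{G_L}D_\tau\le D_\tau(\mathbf 1)\le N+T$, that event contributes $O(T/L^2)$ to $\mathbb E\min_{G_L}D_\tau$. Proposition 5 then bounds the regret by $CT/L$. ∎

### H. Proofs of Proposition 7 and Proposition 8

*1) Proposition 7:* Show only promotions until $\tau$, and then run Stage II. The lists do not change before $\tau$, so $D_\tau(w)\ge D_0(w)-\tau T\ge\mathbb E\,\mathrm{OPT}-\tau T$. As in Appendix G, the regret is at most $\tau T+CT/L=O(T\ln L/L)$.

Stage II evaluates (2) at only $M^2L^2$ weight vectors. Every function to which (7) is applied is constant for $k\ge M$. Thus (7) requires only the first $M$ probabilities of each convolution, and these take polynomially many operations.

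*2) Proposition 8(i):* Apply Proposition 3 with $t=0$, $\hat y=y_0$, and $Q=\lceil\sqrt T\rceil$. Its proof does not involve $L$. Including the truncation of the budgets, the regret is at most $1+7\sqrt T+\sqrt{MT}$.

*3) Proposition 8(ii):* Let $\xi=(C_0+1)e^{-HL/4}T$. If $L$ is bounded above by a constant, if $HL<1$, or if $\xi>T$, then the trivial bound $T$ suffices.

Otherwise, commit at time zero with $Q=\lceil e^{HL/4}\rceil$ and
$$\hat y(w)=\sum_u\mathcal E_H\big[y_u(A_u(0),\cdot,w)\big]\big(N_u([-H,0])\big).$$
By Proposition 1, the forecast error is at most $\xi$ on $G_Q$ with probability at least $1-e^{-L}$. The log is independent of the campaign visits, so the exceptional event costs at most $Te^{-L}$. Proposition 3 gives regret $O(Te^{-HL/4})=O(T(M/T)^{H/40})$. ∎
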